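# Approximating the bandwidth beyond the local density bound in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that, on a connected graph with $n$ vertices and $m$ edges, runs in time $m(\log n)^{O(1)}$. With high probability it outputs a linear arrangement whose bandwidth is within a factor of $(\log n)^{7/4}(\log\log n)^{O(1)}$ of optimal. Feige's nearly linear time algorithm has ratio $O((\log n)^{3.5}\sqrt{\log\log n})$, measured against the local density lower bound. No analysis against that bound can give our ratio. The algorithm maps the graph to the line one scale at a time, using vector balancing, and makes room for the later scales by flattening the map where it is crowded.

## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and $m$ edges. A linear arrangement numbers the vertices from $1$ to $n$, and its bandwidth is the largest difference between the numbers of two adjacent vertices. Let $B^*$ be the least bandwidth of an arrangement of $G$. Approximating $B^*$ within any constant is NP-hard, even on caterpillars [12].

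The *local density* $D=\max_{x,\,r\ge1}|B(x,r)|/2r$, where $B(x,r)$ is the ball of radius $r$ about $x$, satisfies $B^*=\Omega(D)$. Feige [14] used volume respecting embeddings to find an arrangement of bandwidth $O(D(\log n)^{3.5}\sqrt{\log\log n})$ in nearly linear time. The embeddings of Krauthgamer, Lee, Mendel and Naor [18] remove the factor $\sqrt{\log\log n}$ from this bound.

Using semidefinite programming, Dunagan and Vempala [13] obtained the ratio $O((\log n)^3\sqrt{\log\log n})$ in polynomial time. Lee's embeddings [19] lower the last factor to $(\log\log n)^{1/4}$. Better ratios have been published for trees [16] and caterpillars [15], and there is a recent approximation algorithm parameterized by $B^*$ [9].

We obtain the ratio $(\log n)^{7/4}(\log\log n)^{O(1)}$ for general graphs, and keep the running time nearly linear. The ratio is measured against $B^*$ rather than $D$. This is necessary, since $B^*/D$ can be $\Omega((\log n)^2/\log\log n)$ (Section 4.1). The result is asymptotic, and the power of $\log n$ in the running time is large.

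### 1.1 Overview

As in [14], we map the vertices to the real line and sort them. Edges should be short, and no unit interval should receive many vertices. Our map is a sum of $\ell\approx\log n$ perturbations of decreasing amplitude. Each is built from partitions adapted to the local growth of balls, an idea taken from [1, 18].

A perturbation of amplitude $\delta$ comes from a random family that displaces every vertex uniformly in $[0,\delta]$. We select a member of the family by vector balancing [5, 7], so that the density of the image stays close to its expectation. If each perturbation may stretch an edge by about $1/\ell$, it has to move pieces of about $B^*\ell\delta$ vertices rigidly. The rounding error is then about $B^*\ell$ per scale, which gives the ratio $\ell^2$. We improve on this as follows.

First, the rounding error depends on a Euclidean norm. It is only about $B^*\ell^{3/4}$ if every piece is already well spread over windows of length $\sqrt\ell\,\delta$.

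Second, a window in which a piece is crowded holds many vertices, so a path cannot cross many such windows. We can therefore reduce the slope of the map on the crowded windows at a very small cost elsewhere, and do so for $\sqrt\ell$ scales at once. The slope that is freed pays for smaller pieces. This operation is a finite analogue of the perturbations of Lipschitz functions constructed by Alberti, Csörnyei and Preiss [2] and by Bate [6].

Third, partitions based on balls are expensive where the graph resembles an expander. There we use the existence of an arrangement of bandwidth $B^*$. A version for distances of the cut-matching game [3, 17, 23] finds separated sets with a loss of only $\sqrt\ell$.

### 1.2 Roadmap

Section 2 states the algorithm and the main theorem. Section 3 describes the subroutines, and Section 4 derives the theorem from them. Section 5 supplies the deferred proofs. Section 6 lists some remaining questions.

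### 1.3 Notation

We write $d$ for distance in $G$, and $t_+=\max(t,0)$. Logarithms are in base 2. The *stretch* of $h:V\to\mathbb R$ on an edge $e=xy$ is $\nabla h(e)=|h(x)-h(y)|$. An edge *touches* a set if it has an endpoint in the set.

We assume that $n$ is large, and let $\ell$ be the least power of 16 that is at least $\log n$. Put
$$s=\sqrt\ell,\qquad J=\tfrac14\log\ell,\qquad \eta_j=2^j/s,$$
$$\lambda=C_0(\log\ell)^2,\qquad \Lambda=\lambda^2,\qquad T_\delta=\lambda^3s\delta .$$
Here $C_0\ge1$ is an absolute constant, fixed by Theorem 3. The notation $\tilde O$ hides powers of $\log\ell$. *Nearly linear* means $m\ell^{O(1)}$ arithmetic operations. *With high probability* means with probability $1-n^{-c}$, for any desired constant $c$.

The algorithm receives an integer $b$. In its analysis we assume $b\ge B^*$, which implies
$$|B(x,r)|\le 3br\qquad\text{for all }x\in V,\ r\ge1. \tag{1}$$

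## 2 The algorithm

A *bump* is a function $w:V\to[0,1]$, and its *core* is the set where it equals 1. A *layer* is a family of bumps with disjoint supports. A *cover* is a sequence of layers such that every vertex lies in some core. The *piece* of a bump in a cover consists of the vertices of its support that lie in no core of an earlier layer. The covers that we construct have two kinds of layers, called *plain* and *refined*.

Let $\tau(t)=2\,\mathrm{dist}(t,\mathbb Z)$ and $\sigma(t)=\min(1,2-2|t|)_+$. If $t$ is uniform modulo 1, then $\tau(t)$ is uniform in $[0,1]$.

**Algorithm SPREAD($b$).** Start with $f=0$. Divide the *amplitudes* $4^\ell,4^{\ell-1},\dots,4$ into $s$ *blocks* of $s$ consecutive amplitudes. For each block in turn, with largest amplitude $\Delta$, do the following.

1. For each amplitude $\delta$ of the block and each *level* $0\le j\le J$, construct the cover $\mathcal C_{j,\delta}$ of Theorem 3.

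2. For $j=J,J-1,\dots,1$, let $f_j$ be the current map, and proceed as follows.

   (a) For each amplitude $\delta\le\Delta/\ell^6$ of the block, call $x$ *$(j,\delta)$-crowded* if some piece of $\mathcal C_{j-1,\delta}$ containing $x$ has at least $2^j\Lambda bT_\delta$ vertices $y$ with $|f_j(y)-f_j(x)|\le3T_\delta$.

   (b) Let $\Sigma_j$ be the union of the balls $B(x,T_\delta)$, over all such $\delta$ and all $(j,\delta)$-crowded $x$.

   (c) Flatten $f$ on $\Sigma_j$ by Lemma 4, with $\eta=\eta_j$ and $\gamma=72/2^j$.

3. For each amplitude $\delta$ of the block, in decreasing order, proceed as follows.

   (a) For $j<J$, *slice* every refined layer of $\mathcal C_{j,\delta}$. That is, replace each of its bumps $w$ by the bumps $w\cdot\sigma\big((f-f_{j+1})/T_\delta-i\big)$, $i\in\mathbb Z$. The even $i$ form one layer and the odd $i$ form the next.

   (b) Give every bump $w$ a variable $U_w\in[0,1]$. Let $\phi_j=\sum_w U_ww$, summed over the bumps of level $j$. Put $\chi_0=1$, and $\chi_j(x)=\min\big(1,\,2d(x,V\setminus\Sigma_j)/T_\delta-1\big)_+$ for $j\ge1$. Define
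   $$g=\delta\,\tau\Big(\sum_{j=0}^J\chi_j\,\tau(\phi_j)\Big).$$

   (c) Choose the variables by Lemma 5, and replace $f$ by $f+g$.

After the last block, output the vertices in increasing order of $f$.

Every real number is within $1/2$ of an integer, so a sliced cover is still a cover. Each of its pieces lies in a piece of the original cover.

We run SPREAD($b$) for every power of two $b\le2n$ and keep the best arrangement. A run is abandoned if it fails or exceeds the time bound that we prove for $b\ge B^*$.

**Theorem 1** *On every connected graph with $n$ vertices and $m$ edges, this algorithm runs in time $m(\log n)^{O(1)}$. With high probability its output has bandwidth at most $B^*(\log n)^{7/4}(\log\log n)^{O(1)}$.*

Section 4 proves the theorem.

## 3 Covers, flattening and rounding

### 3.1 The load of a map

For a power of four $\delta\ge1$, let $\kappa_\delta$ be the density of a sum of independent variables that are uniform in $[0,\delta],[0,\delta/4],\dots,[0,1/4]$. It is supported in $[0,4\delta/3]$ and has Lipschitz constant at most $4/\delta^2$. It is at most $1/\delta$, with equality on $[\delta/2,\delta]$.

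The *load* of $f$ at amplitude $\delta$ is
$$L_\delta(f)=\sup_{y\in\mathbb R}\ \sum_{x\in V}\kappa_\delta(y-f(x)).$$
An interval of length $\delta/2$ receives at most $\delta L_\delta(f)$ vertices. Together with the Lipschitz bound, this shows that for $\epsilon\le1$,
$$\|f'-f\|_\infty\le\epsilon\delta\quad\Longrightarrow\quad L_\delta(f')\le(1+O(\epsilon))L_\delta(f). \tag{2}$$

### 3.2 Covers with small pieces

The following lemma is the only place where we use more about $b$ than (1).

**Lemma 2** *There is an absolute constant $c>0$ with the following property. Given $Y\subseteq V$ of size $N\ge b\ell^{3/4}$, one can find with high probability sets $A,A'\subseteq Y$ such that*
$$|A|,|A'|\ge cN,\qquad d(A,A')\ge cN/(bs).$$
*The running time is $\ell^{O(1)}$ times the sum of the degrees of the vertices within distance $N/b$ of $Y$.*

Lemma 2 is proved in Section 5.1. In Section 5.2 we combine it with random partitions to obtain the covers.

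**Theorem 3** *Fix a block and a level $j$. In nearly linear time one can construct, with high probability, covers $\mathcal C_{j,\delta}$ for the amplitudes $\delta$ of the block such that:*

1. *Each cover has $O(\ell)$ plain layers and at most $\lambda$ refined layers. Every support has diameter at most $\ell^4\delta$ in $G$.*
2. *A piece has at most $b\delta/\ell$ vertices in a plain layer, and at most $3b\ell\delta/2^j$ vertices in a refined layer.*
3. *Every edge $e$ satisfies $\sum_\delta\delta\sum_{w\in\mathcal C_{j,\delta}}\nabla w(e)\le\lambda\eta_j$.*

### 3.3 Crowded sets can be flattened

**Lemma 4** *Let $f:V\to\mathbb R$, $\Sigma\subseteq V$, $\gamma>0$, $R\ge1$ and $0\le\eta\le1$. Suppose that every edge $xy$ touching $\Sigma$ has an interval $I\ni f(x),f(y)$ that receives at least $6b|I|/\gamma$ vertices of $B(x,R)$. Then one shortest path computation gives a map $f'$ such that:*

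1. *$\nabla f'\le\nabla f+\eta\gamma$ on all edges.*
2. *$\nabla f'\le(1-\eta)\nabla f+\eta\gamma$ on edges touching $\Sigma$.*
3. *$\nabla(f'-f)\le\eta(2\nabla f+\gamma)$ on all edges, and $\|f'-f\|_\infty\le\eta\gamma R$.*

**Proof:** Give an edge $e$ length $\gamma$ if it touches $\Sigma$, and length $\nabla f(e)+\gamma$ otherwise. Let $d'$ be the resulting metric, and put
$$\hat f(x)=\min_y\big(f(y)+d'(x,y)\big),\qquad f'=(1-\eta)f+\eta\hat f.$$
The stretch of $\hat f$ on an edge is at most the length of that edge. This gives all three bounds on stretch.

Clearly $\hat f\le f$, so it remains to show $\hat f\ge f-\gamma R$. Consider a path with $k$ edges from $x$ to $y$, and the intervals $I$ of those of its edges that touch $\Sigma$. A minimal subfamily with the same union covers each point at most twice. The vertices that the hypothesis provides all lie in $B(x,k+R)$. By (1), the union therefore has measure at most
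$$\frac{\gamma}{6b}\cdot2\cdot3b(k+R)=\gamma(k+R).$$
The rest of the interval between $f(x)$ and $f(y)$ is covered by the images of the other edges of the path. So $|f(x)-f(y)|$ is at most the $d'$-length of the path plus $\gamma R$. $\square$

### 3.4 Choosing the variables

Consider step 3 at amplitude $\delta$, after slicing, and put $\chi_{J+1}=0$. The *exposed set* of a bump $w$ of level $j$ consists of the vertices $x$ of its piece with $\chi_{j+1}(x)<1$. Let $p_w$ be its size. Let $p'_w$ be the largest number of its vertices that $f$ maps into an interval of length $2\delta$. The *weight* of a layer is the maximum of $\sqrt{p_wp'_w}/\delta$ over its bumps.

**Lemma 5** *Suppose that $\nabla f\le3\Lambda$, and let $W$ be the total weight of the layers of all levels. In nearly linear time one can choose the variables so that, with high probability,*
$$L_{\delta/4}(f+g)\le(1+\ell^{-2})L_\delta(f)+\tilde O(W).$$

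Lemma 5 is proved in Section 5.3.

## 4 Analysis of algorithm SPREAD

We first bound the stretch. This bound holds for every choice of the variables.

**Lemma 6** *Suppose that $\nabla f\le\Lambda_0$ at the start of a block, where $\Lambda\le\Lambda_0\le2\Lambda$. Then $\nabla f\le\Lambda_0+100\lambda/s$ throughout the block. Moreover, step 2 moves every vertex by at most $\Delta/\ell^2$.*

**Proof:** We check the hypothesis of Lemma 4 at level $j$, assuming inductively that $\nabla f_j\le3\Lambda$. Both ends of an edge touching $\Sigma_j$ are within distance $2T_\delta$ of a $(j,\delta)$-crowded vertex $z$, for some $\delta$. Let $I$ be the interval of length $12\Lambda T_\delta$ centered at $f_j(z)$. It contains the images of both ends. It also receives at least $2^j\Lambda bT_\delta=6b|I|/\gamma$ vertices of a piece containing $z$. These vertices lie within distance $2\ell^4\delta$ of both ends, so we may take $R=2\Delta/\ell^2$.

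At every level $\eta_j\gamma=72/s$. Each flattening thus raises the stretch by at most $72/s$, which maintains the inductive assumption. The total displacement is at most $72JR/s\le\Delta/\ell^2$.

Let $f_0$ be the map after step 2. Lemma 4 gives $\nabla(f_{j-1}-f_j)\le7\Lambda\eta_j$, and hence
$$\nabla(f_0-f_{j+1})\le28\Lambda\eta_j\qquad(0\le j<J).\tag{3}$$

Now fix an edge $e$. Let $i$ be the largest level such that $e$ touches $\Sigma_i$, with $i=0$ if there is none. Let $a$ be the sum of $\nabla g(e)$ over the amplitudes of the block. For $j>i$ the function $\chi_j$ vanishes at both ends of $e$. So on this edge
$$\nabla g\le2\delta\sum_{j\le i}(\nabla\chi_j+2\nabla\phi_j).$$

The function $\chi_j$ varies only while $d(\cdot,V\setminus\Sigma_j)$ is in $[T_\delta/2,T_\delta]$. These intervals are disjoint for distinct amplitudes. Therefore $\sum_\delta\delta\nabla\chi_j\le2/(\lambda^3s)$.

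The integer translates of $\sigma$ sum to at most 2, and so do the absolute values of their derivatives. At most $\lambda$ layers of a cover are sliced. Thus
$$\nabla\phi_j\le2\sum_{w\in\mathcal C_{j,\delta}}\nabla w+\frac{2\lambda}{T_\delta}\nabla(f-f_{j+1}).$$
Here the sum is over the unsliced bumps, and the last term is absent for $j=J$. By (3), $\nabla(f-f_{j+1})\le28\Lambda\eta_j+a$.

Summing over the $s$ amplitudes and using Theorem 3, we get
$$a\le\sum_{j\le i}\Big(\frac4{\lambda^3s}+8\lambda\eta_j+\frac8{\lambda^2}(28\Lambda\eta_j+a)\Big)\le(16\lambda+449)\eta_i+\frac{8(J+1)}{\lambda^2}\,a.$$
For large $n$ this implies $a\le20\lambda\eta_i$.

If $i=0$, the stretch of $e$ never exceeds $\Lambda_0+72J/s+20\lambda/s$. If $i\ge1$, Lemma 4 gives $\nabla f_0(e)\le(1-\eta_i)\Lambda_0+72J/s$, while $a\le\eta_i\Lambda_0$. Since $J\le\lambda$, the claim follows in both cases. $\square$

**Lemma 7** *At an amplitude $\delta\le\Delta/\ell^6$, the total weight of the layers is $\tilde O(b\ell^{3/4})$. At each of the other $O(\log\ell)$ amplitudes of the block it is $\tilde O(b\ell)$.*

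**Proof:** Since $p'_w\le p_w$, a plain layer has weight at most $b/\ell$. So the plain layers contribute $\tilde O(b)$ in all. There are $\tilde O(1)$ refined layers, and one of level $j$ has weight at most $3b\ell/2^j$. This proves the second statement. It also deals with level $J$ in the first, since $2^J=\ell^{1/4}$.

Let $j<J$ and $\delta\le\Delta/\ell^6$, and consider a sliced bump $w$ of level $j$. A $(j+1,\delta)$-crowded vertex has $\chi_{j+1}=1$, so it is not exposed. On the support of $w$, the function $f-f_{j+1}$ varies by at most $2T_\delta$. Hence exposed vertices $x,y$ with $|f(x)-f(y)|\le2\delta$ satisfy $|f_{j+1}(x)-f_{j+1}(y)|\le3T_\delta$.

The exposed vertices lie in one piece of $\mathcal C_{j,\delta}$ and are not crowded. It follows that $p'_w<2^{j+1}\Lambda bT_\delta$, and
$$\frac{p_wp'_w}{\delta^2}\le\frac{3b\ell}{2^j}\cdot2^{j+1}\Lambda b\lambda^3s=\tilde O(b^2\ell^{3/2}).\qquad\square$$

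**Proof (Theorem 1):** Consider the run with $B^*\le b<2B^*$. Apply Lemma 6 to the $s$ blocks, starting from $\Lambda_0=\Lambda$. It shows that $\nabla f\le\Lambda+100\lambda\le2\Lambda$ at all times.

Initially the load is $n/4^\ell\le1$. By Lemma 6 and (2), each execution of step 2 multiplies the load by $1+O(\ell^{-2})$. Step 3 is governed by Lemmas 5 and 7. The product of all the multiplicative factors is $O(1)$, so the final map satisfies
$$L_1(f)=\tilde O\big(\ell\cdot b\ell^{3/4}+s\cdot b\ell\big)=\tilde O(b\ell^{7/4}).$$
An edge spans an interval of length at most $2\Lambda$, which receives $O(\Lambda L_1(f))$ vertices. The output therefore has bandwidth $\tilde O(B^*\ell^{7/4})$.

Crowded vertices are found by sorting each piece. The sets $\Sigma_j$ and the functions $\chi_j$ are found by breadth first search. These operations and the three subroutines are each used $\ell^{O(1)}$ times. So the total time is nearly linear, and all calls succeed with high probability. $\square$

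### 4.1 Bandwidth versus local density

The following example shows that $B^*$ cannot be replaced by $D$ in Theorem 1. It follows the recursive constructions of trees and caterpillars in [10, 15], with expanders in place of hairs.

**Proposition 8** *For infinitely many $n$ there is a connected $n$-vertex graph with $B^*=\Omega(D(\log n)^2/\log\log n)$.*

**Proof:** Let $k$ be large and $M=2^k$. A *$t$-blob* is a cubic expander on $M$ vertices with every edge replaced by a path of $t$ edges. It has between $Mt$ and $3Mt/2$ vertices, and diameter $O(kt)$. Its balls of radius $r\ge1$ have $O(r2^{r/t})$ vertices.

A cut with a quarter of the blob on each side has $\Omega(M)$ edges. Indeed, if only $\epsilon M$ paths are cut, then by expansion one side has $O(\epsilon M)$ branch vertices. That side meets only $O(\epsilon M)$ paths.

Let $G_0$ be a single vertex. To form $G_i$, put $t=k^{8i}$ and take a path on $k^4t$ vertices, called the spine. Join a $t$-blob by an edge to every $(kt)$-th spine vertex. Join a copy of $G_{i-1}$ by an edge to every $(t/k^2)$-th spine vertex. By induction, $G_i$ has at most $2k^3Mt$ vertices and diameter at most $2k^4t$. We use $G_h$ with $h=\lfloor k/\log k\rfloor$, so that $\log n=\Theta(k)$.

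Let $D_i$ be the local density of $G_i$, and consider a ball of radius $r$ in $G_i$.

- The spine contributes $O(r)$ vertices.
- The $t$-blobs contribute $O(r2^{k/4})$ vertices if $r<kt/4$, and $O(rM/k)$ otherwise.
- If $r<t/2k^2$, the ball meets at most one copy of $G_{i-1}$. Otherwise the copies contribute $O(rM/k^3)$ vertices.

Hence $D_i\le\max\big(D_{i-1}+O(2^{k/4}),\,O(M/k)\big)$, which gives $D_h=O(M/k)$.

Now take an arrangement of $G_h$ of bandwidth at most $Mk$, and consider a copy of $G_i$ in it. The *middle* of a blob is the interval of points that have at least a quarter of the blob on each side. For a $t$-blob it has length at least $Mt/3$.

All $k^3$ blobs on the spine lie within $O(k^2Mt)$ positions of the span of the spine. So only $O(k^2)$ of them can have a quarter of their vertices outside this span. Thus the middle of some blob lies inside the span. The spine passes within $Mk$ positions of the center of this middle. Some copy of $G_{i-1}$ then lies entirely within $3Mt/k$ positions of the center, and so inside the middle.

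Repeating this argument, we find a position in the middles of $h$ disjoint blobs. It is crossed by $\Omega(Mh)$ blob edges. Blobs have maximum degree 3, so the bandwidth is $\Omega(Mh)$. Since $h\le k$, we get $B^*=\Omega(Mh)$ in every case, and $B^*/D=\Omega(kh)$. $\square$

## 5 Proofs

### 5.1 Finding separated sets

We use the following result on transshipment [20, 24]. Take a connected graph with polynomially bounded positive integer edge lengths, and disjoint vertex sets $A_0,A_1$ of equal size. In nearly linear time one can find:

- a fractional flow with unit supplies on $A_0$ and unit demands on $A_1$, and
- a 1-Lipschitz potential $\psi$,

such that the cost of the flow is at most $2\big(\sum_{A_0}\psi-\sum_{A_1}\psi\big)$. Dynamic trees [25] give the endpoints, amounts and lengths of a path decomposition of the flow in nearly linear time.

**Proof (Lemma 2):** We use matrix multiplicative weights, as in [3]. Let $H\subseteq\mathbb R^Y$ be the space of vectors with sum zero, and let $\Pi$ be the projection onto $H$.

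Rank the vertices of $Y$ by their order in an optimal arrangement. Center and normalize the ranks to get a unit vector $\varphi\in H$. Then
$$\varphi(y)^2\le3/N,\qquad(\varphi(y)-\varphi(z))^2\le16b^2d(y,z)^2/N^3.\tag{4}$$
The vector $\varphi$ appears only in the analysis.

Round $i$ will either return the required sets or produce a symmetric operator $0\preceq F_i\preceq I$ on $H$. Let $Q_i=\exp(-\sum_{k<i}F_k)$ on $H$, extended by zero, and let $X_i=Q_i/\operatorname{tr}Q_i$. We will ensure that
$$\tfrac12\operatorname{tr}(F_iX_i)-\varphi^TF_i\varphi=\Omega(1/\ell).\tag{5}$$
The Golden–Thompson inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give
$$\operatorname{tr}Q_{i+1}\le\big(1-\tfrac12\operatorname{tr}(F_iX_i)\big)\operatorname{tr}Q_i.$$
On the other hand, $\operatorname{tr}Q_{i+1}\ge\exp(-\sum_{k\le i}\varphi^TF_k\varphi)$. The left sides of (5) therefore sum to at most $\ln N$, and there are $O(\ell^2)$ rounds.

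Fix a round, and let $v_y$ be the column of $X_i^{1/2}$ indexed by $y$. Then $\sum_yv_y=0$ and $\sum_y\|v_y\|^2=1$. Apply $Q_i^{1/2}$ to $O(\ell)$ independent standard Gaussian vectors. The exponent has norm $O(\ell^2)$, so a Taylor polynomial of degree $O(\ell^2)$ does this with relative error $e^{-\ell^2}$.

Up to a common scale factor, this gives samples $G_y=\langle v_y,\Gamma\rangle$ with $\Gamma$ standard Gaussian. With high probability the samples yield estimates of the numbers $\|v_y\|^2$ that sum to 1 and are correct within a factor $1.1$. Also with high probability, every sample satisfies
$$(G_y-G_z)^2=O(\ell)\,\|v_y-v_z\|^2\qquad\text{for all }y,z.\tag{6}$$
Let $S$ be the set of vertices whose estimate is at least $1000/N$. Then $|S|\le N/1000$.

**Case 1: the estimates on $S$ sum to at least $1/4$.** Take $F_i=\Pi\operatorname{diag}(1_S)\Pi$. Then $\operatorname{tr}(F_iX_i)\ge1/5$, and $\varphi^TF_i\varphi\le3/1000$ by (4). So (5) holds.

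**Case 2: they sum to less than $1/4$.** Let $Y'=Y\setminus S$. Then $\sum_{Y'}\|v_y\|^2\ge0.7$, and $\|\sum_{Y'}v_y\|^2=\|\sum_Sv_y\|^2\le0.3|S|$. It follows that
$$\sum_{y,z\in Y'}\|v_y-v_z\|^2\ge N.$$
Each term is at most $4400/N$, so at least $N^2/8800$ ordered pairs have $\|v_y-v_z\|^2\ge1/2N$.

A sample separates such a pair by $1/(2\sqrt N)$ with probability at least $0.4$. Hence with probability at least $1/4$ it separates at least $N^2/44000$ ordered pairs by this amount. Put $N_0=\lceil10^{-6}N\rceil$. In such a sample, the $N_0$ largest values exceed the $N_0$ smallest by at least $1/(2\sqrt N)$. Otherwise every separated pair would contain one of only $2(N_0-1)$ vertices.

Take the sample in which this gap is largest, and let $A_0,A_1$ be its two extreme sets. By (6), with high probability,
$$\|v_y-v_z\|^2=\Omega(1/N\ell)\qquad\text{for all }y\in A_0,\ z\in A_1.\tag{7}$$

Let $t=\lfloor c_0N/(bs)\rfloor$, for a small constant $c_0$. Take the subgraph induced by the vertices within distance $t$ of $Y$. Add a new vertex, joined to all of $Y$ by edges of length $t$. Solve the transshipment problem for $A_0,A_1$ in this graph.

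Suppose first that the cost is at most $tN_0$. Then at least $N_0/2$ units of flow use paths shorter than $2t$, and these paths avoid the new vertex. Their endpoints form a fractional matching between $A_0$ and $A_1$. Let $F_i$ be half of its Laplacian. By (7), $\operatorname{tr}(F_iX_i)=\Omega(1/\ell)$, with a constant independent of $c_0$. By (4), $\varphi^TF_i\varphi\le32c_0^2/\ell$. So (5) holds if $c_0$ is small enough.

Suppose instead that the cost exceeds $tN_0$. Then the averages $a_0,a_1$ of $\psi$ on $A_0,A_1$ satisfy $a_0-a_1>t/2$. Return
$$A=\{y\in A_0:\psi(y)\ge a_0-t/8\},\qquad A'=\{y\in A_1:\psi(y)\le a_1+t/8\}.$$
On $Y$ the potential varies by at most $2t$, so both sets have at least $N_0/17$ vertices. Their distance in $G$ is at least $t/4$, because a shorter path would lie in the subgraph.

Each $F_i$ can be applied to a vector in time linear in the size of this subgraph. This gives the running time. $\square$

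### 5.2 Constructing the covers

We need two known results. Both take nearly linear time and succeed with high probability.

- For any radius $r$, one can compute estimates $\beta(x,r)$ of $|B(x,r)|$, correct within a factor 2 for all $x$ [11].
- For any $\rho$, one can sample a partition of $V$ into parts of diameter at most $\rho$ with the following property [8, 21, 22]. For every $x$ and $0<u\le\rho/8$,
$$\Pr[B(x,u)\text{ lies in one part}]\ge\Big(\frac{|B(x,\rho/8)|}{|B(x,\rho)|}\Big)^{16u/\rho}.\tag{8}$$

**Proof (Theorem 3):** All our layers have the same form. We have disjoint sets $P$, a *width* $u$, and a set $A$ such that $B(x,u)\subseteq P$ for every $x\in A\cap P$. The bump of $P$ is $(1-d(\cdot,A\cap P)/u)_+$. The stretches of these bumps on an edge sum to at most $2/u$. They vanish unless an endpoint is within distance $u$ of $A$.

For an amplitude $\delta$ of the block, put
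$$\rho=\ell\delta/2^j,\qquad u_0=\ell^2\delta,\qquad r=\ell^4\delta,\qquad M=b\Delta/(4^s\ell).$$
Note that $\rho\ge\ell^{3/4}\delta$ and $M\le b\delta/\ell$. Call $x$ *heavy* if $\beta(x,\rho/32)>M/2$. We build the cover in rounds. At the start of a round, $X$ is the set of vertices that are not yet in a core.

**Clusters.** A round begins with ball growing [4]. Pick a vertex of $X$ in the remaining graph, and let $B_t$ be the ball of radius $t$ about it in that graph. Find the least $t\in\{0,2u_0,4u_0,\dots\}$ for which both of the following hold:

- $|X\cap B_{t+2u_0}|\le1.01\,|X\cap B_t|$;
- the sum of the degrees (in $G$) over $B_{t+2u_0}$ is at most twice the sum over $B_t$.

Remove the *cluster* $C=B_{t+u_0}$, and repeat until $X$ is exhausted. We have $t=O(\ell u_0)$, so $B_{t+2u_0}$ has diameter at most $r$. The second condition makes the total time linear.

Suppose that $x\in X$ and that $B(x,u_0)$ is not contained in one cluster. For the first cluster $C$ that meets this ball, $x$ lies in $B_{t+2u_0}\setminus B_t$. Charge $x$ to $C$, and do not place it in a core in this round. Writing $Y=C\cap X$, we charge at most $|Y|/100$ vertices to $C$ in this way.

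The clusters with $|Y|\le b\delta/\ell$ form a plain layer of width $u_0$. The cores consist of their uncharged vertices of $X$. The other clusters are called *large*, and are refined in two ways.

**Heavy vertices.** Let $\xi(x)=3+\log\big(\beta(x,\rho)/\beta(x,\rho/8)\big)$, and put $x$ in class $i$ if $2^{i-1}<\xi(x)\le2^i$. There are $O(\log\ell)$ classes. Give class $i$ the width $\rho/(2000\cdot2^i)$. By (8), a random partition cuts the ball of this radius about a vertex of class $i$ with probability at most $1/100$.

Sample $O(\ell)$ partitions. With high probability, each large cluster has a sample that cuts these balls for at most $|Y|/50$ vertices of $Y$. Charge those vertices to the cluster, and divide the cluster according to that sample. For each class, form a refined layer from the resulting parts, with cores consisting of the uncharged heavy vertices of $X$ in that class. By (1), each part has at most $3b\rho$ vertices.

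**The other vertices.** Let $u=c_1\rho/s$, for a small constant $c_1$. Start again from a large cluster $C$, and split it as long as some part $P$ has $N=|P\cap Y|>b\rho$.

To split $P$, apply Lemma 2 to $P\cap Y$ and obtain $A,A'$. By averaging, there is a threshold $0<\theta<cN/(bs)$ such that only $O(ubs)=O(c_1b\rho)$ vertices $y\in P\cap Y$ have $|d(y,A)-\theta|\le u$. Charge these vertices to $C$, and split $P$ according to whether $d(\cdot,A)\le\theta$.

Both new parts have at least $cb\rho$ vertices of $Y$, so there are at most $|Y|/(cb\rho)$ splits. For small $c_1$, they charge at most $|Y|/100$ vertices. The final parts form one refined layer of width $u$, with cores consisting of the uncharged vertices of $X$ that are not heavy.

By (1), a large cluster needs $\ell^{O(1)}$ splits, each of which explores only vertices within distance $3r$ of the cluster. Large clusters are disjoint and have more than $b\delta/\ell$ vertices. So by (1) again, every vertex is within distance $3r$ of only $O(\ell^5)$ of them. The round therefore takes nearly linear time.

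**The number of rounds.** Let $X'$ be the set left for the next round. Each of its vertices has been charged, and a cluster receives at most $|Y|/25$ charges. Hence for all $x$ and $r'$,
$$|X'\cap B(x,r')|\le\tfrac1{25}|X\cap B(x,r'+r)|.$$
In particular there are $O(\ell)$ rounds. By induction from (1), after $k$ rounds we have $|X\cap B(x,r')|\le3br'10^{-k}$ for all $r'\ge r$. Large clusters therefore occur only in the first $O(\log\ell)$ rounds, and there are $O((\log\ell)^2)$ refined layers. Every piece is contained in the set $X$ of its round. This proves statements 1 and 2.

**The stretch.** Fix an edge $e$ with an endpoint $x$, and note that $s\delta/\rho=\eta_j$. We bound the contribution of each type of layer to the sum in statement 3.

The plain layers contribute $O(s\cdot\ell\cdot\ell^{-2})=O(\eta_j)$.

Suppose that a layer of class $i$ stretches $e$. Then $x$ is within distance $\rho/32$ of a heavy vertex of that class, which implies
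$$|B(x,\rho/16)|>M/4,\qquad2^i=O\Big(1+\log\frac{|B(x,2\rho)|}{|B(x,\rho/16)|}\Big).$$
The sum over the classes is geometric. The intervals $[\rho/16,2\rho]$ of the amplitudes of the block overlap at most three at a time. So the logarithms above sum to $O(\log(b\ell\Delta/M))=O(s)$. Counting all rounds, these layers contribute $O(\eta_j\log\ell)$.

Suppose that a layer of width $u$ stretches $e$. Then $x$ is within distance $\rho/64$ of a vertex that is not heavy and lies in a large cluster. Hence
$$|B(x,\rho/64)|\le M<|B(x,2r)|.$$
Since $M$ is fixed throughout the block and $r/\rho\le\ell^4$, this happens at only $O(\log\ell)$ amplitudes. Each of them has $O(\log\ell)$ such layers, and each layer contributes $2\delta/u=O(\eta_j)$.

The total is $O(\eta_j(\log\ell)^2)$. This proves statement 3 for a suitable $C_0$. $\square$

### 5.3 Rounding by vector balancing

We use the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [5]. Given vectors $h_i$ of Euclidean norm at most 1 and numbers $a_i\in[-1,1]$, it samples in polynomial time signs $\epsilon_i$ such that $\sum_i(\epsilon_i-a_i)h_i$ is $\sqrt{40}$-subgaussian.

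In dimension $k$ we can make the time linear in the number of vectors, up to a factor $k^{O(1)}$, by the elimination step of [7]. Start with all $a_i=0$. While more than $k$ of the $a_i$ lie in $(-1,1)$, move $k+1$ of them along a linear dependency until one reaches $\pm1$. This preserves $\sum_ia_ih_i=0$. Then apply the walk to the remaining vectors.

Given $K\ge2$ unit test vectors, the sum $\sum_i\epsilon_ih_i$ then has inner product $O(\sqrt{\log K})$ in absolute value with all of them, with probability at least $1/2$. We can check this and repeat if necessary.

**Proof (Lemma 5):** Let $L=L_\delta(f)$. Regard the $U_w$ as independent and uniform in $[0,1]$. We fix their binary digits gradually, and follow the function
$$F(y)=\sum_x\mathbb E\big[\kappa_{\delta/4}(y-f(x)-g(x))\ \big|\ \text{the digits fixed so far}\big].$$
Every vertex is in a core of level 0, so initially $g(x)$ is uniform in $[0,\delta]$. Thus initially $F(y)=\sum_x\kappa_\delta(y-f(x))\le L$. Only $O(L\delta)$ vertices can ever contribute to a given $F(y)$.

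We treat the levels in the order $0,1,\dots,J$, and the layers of each level from last to first. For each layer we perform $10\log\ell$ stages. A stage fixes the next digit of all the variables of the layer.

Suppose that we fix a digit of $U_w$, where $w$ has level $j$. We claim that this changes the distribution of $g(x)$ only if $x$ is exposed to $w$. There are three ways in which $x$ can fail to be exposed.

- If $w(x)=0$, the claim is clear.
- If $x$ is in a core of an earlier layer of level $j$, the variable of that core is still uniform. Then $\phi_j(x)$ is uniform modulo 1, whatever the other variables are.
- If $\chi_{j+1}(x)=1$, the summand $\tau(\phi_{j+1}(x))$ is still uniform in $[0,1]$ and independent of the other summands. Then $g(x)$ is uniform.

The exposed sets of a layer are disjoint, so the effects of the digits fixed in one stage add up.

Divide the line into cells of length $\zeta=\delta/\ell^4$. Write $\kappa_{\delta/4}$ as the density of $Z+Z'$, where $Z'$ is the summand that is uniform in $[0,\delta/16]$. The density of $Z$ is at most $4/\delta$, and is supported in $[0,\delta/3]$.

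For each value of the digit of $U_w$, form a vector indexed by the cells. Its entries are the expected numbers of exposed vertices $x$ with $f(x)+g(x)+Z$ in each cell. These entries sum to $p_w$, and each is at most $4p'_w\zeta/\delta$. So half the difference of the two vectors is a vector $h_w$ with
$$\|h_w\|_2^2=O(p_wp'_w\zeta/\delta).$$

The digits chosen in a stage correspond to signs $\epsilon_w$. For $y\in\zeta\mathbb Z$, the stage changes $F(y)$ by exactly $\langle\theta_y,\sum_w\epsilon_wh_w\rangle$. Here $\theta_y$ equals $16/\delta$ on the cells in $[y-\delta/16,y]$ and is zero elsewhere. Since $\|\theta_y\|_2^2=16/(\delta\zeta)$, the product $\|\theta_y\|_2\|h_w\|_2$ is at most a constant times the weight of the layer.

By Theorem 3 and the bound $\nabla f\le3\Lambda$, each $h_w$ is supported in an interval of length $\ell^5\delta$. Divide the line into intervals of this length. Group the nonzero $h_w$ by the interval in which their support begins. A group involves $O(\ell^9)$ cells and test vectors, and each $\theta_y$ meets $O(1)$ groups.

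Balance each group separately. The stage then changes each $F(y)$, $y\in\zeta\mathbb Z$, by $O(\sqrt{\log\ell})$ times the weight of the layer. All the stages together change it by $\tilde O(W)$.

We do not compute the vectors $h_w$ exactly. The value $g(x)$ depends on $\ell^{O(1)}$ variables. So $\ell^{O(1)}$ samples per vertex give its cell probabilities within $\ell^{-20}$, with high probability. The empirical vectors obey the same bounds on norm and support. There are at most $\ell^2$ stages, so using these vectors adds an error of $O(L\ell^{-14})$. The total time is nearly linear.

Finally, set all remaining digits to zero. Compared with any other completion, this moves each $g(x)$ by at most $\delta\ell^{-8}$. Passing from $y\in\zeta\mathbb Z$ to an arbitrary $y$ is a shift by at most $\delta\ell^{-4}$. By the Lipschitz bound on $\kappa_{\delta/4}$, these two changes add $O(L\ell^{-4})$. Hence $L_{\delta/4}(f+g)\le(1+\ell^{-2})L+\tilde O(W)$. $\square$

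## 6 Discussion

The exponent $7/4$ comes from $\ell$ scales, each with an error of about $b\sqrt{\ell s}$. Two parts of the proof prevent a much smaller choice of $s$. Both the functions $\chi_j$ and the cuts of Lemma 2 cost a stretch of roughly $1/\sqrt\ell$ per block, so we cannot afford many more than $\sqrt\ell$ blocks. Our analysis leaves the following questions.

- How small can the ratio be made in nearly linear time? A natural next target is $(\log n)^{3/2}$, the number of scales times the loss in Lemma 2.
- Can the ratio of Theorem 1 be achieved deterministically in nearly linear time?
- Can it be achieved by an algorithm as simple as that of [14], which needs little more than breadth first search and sorting?
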